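# The Horizon Limit of Nested Simulation for the Value-at-Risk and Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crépey, Frikha, Louzi, Pagès and Spence developed multilevel schemes that compute the value-at-risk (VaR) and expected shortfall (ES) of a nested loss over one period at nearly the Monte Carlo cost. Cost-of-capital valuations iterate such a risk measure over $T$ periods, with a weight $\eta$ in each. We study how the optimal worst-case cost of this iteration grows with $T$, for terminal losses in $[0,1]$ accessed by pointwise evaluations.

For the ES, with no further assumption, a fixed small accuracy is attainable at a cost polynomial in $T$ if and only if $\eta^2T$ stays bounded. For $\eta=T^{-\rho}$ with $\rho>\frac12$ and an accuracy $\varepsilon=T^{-r}$, we find the exact cost exponent outside a discrete set of $r$. In the continuous-time scaling $\eta\propto T^{-1/2}$, the optimal cost is $T^{(2+o(1))|\ln\varepsilon|/\ln|\ln\varepsilon|}$ when $\varepsilon\to0$ and $T$ outgrows every power of $|\ln\varepsilon|$. No algorithm is then polynomial in both $T$ and $1/\varepsilon$.

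For the VaR, over losses with well-conditioned conditional quantiles (atoms allowed) and for $r>1$, the cost is polynomial if and only if $\rho>1$. For $\frac12<\rho<1$ and $r>1$, the ES has polynomial cost whereas the VaR costs $\exp(\Theta(T^{1-\rho}\ln T))$.

**Keywords.** value-at-risk; expected shortfall; nested Monte Carlo; multilevel Monte Carlo; dynamic risk measures; complexity lower bounds

**MSC.** 65C05, 65Y20, 91G60, 91G70

## 1 Introduction

Banks and insurers hold capital measured by a value-at-risk (VaR) or an expected shortfall (ES). The underlying loss involves future valuations, which are often only available by simulation. Computing the capital is therefore a nested Monte Carlo problem.

Over one period, efficient methods are known. Bardou et al. [1] and Barrera et al. [2] apply stochastic approximation to the representation of Rockafellar and Uryasev [26]. For a prescribed accuracy $\varepsilon$, the nested scheme costs $O(\varepsilon^{-3})$. In the work presented by Louzi [21], Crépey et al. [5, 6, 7] reduce this, under density and integrability assumptions, to $O(\varepsilon^{-2}|\ln\varepsilon|^2)$ for the ES and $O(\varepsilon^{-2}|\ln\varepsilon|^{5/2})$ for the VaR. Giles and Haji-Ali [13] and Liang et al. [20] obtain related rates, including $O(\varepsilon^{-2})$ for the ES. Nguyen [24] proves one-period lower bounds for related convex functionals.

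However, a future valuation itself includes the cost of the capital held afterwards. This leads to a backward recursion, as in Möhr [23], that applies the risk measure with a small weight $\eta$ at each of $T$ dates. Stadje [28] and Pelsser and Salahnejhad Ghalehjooghi [25] obtain nontrivial diffusion limits for such recursions when $\eta$ is of order $T^{-1/2}$. The main computational issue is then the number of nested layers.

Existing bounds deteriorate quickly with this number. Syed and Wang [29] treat repeatedly nested expectations of fixed depth. Şen et al. [27] obtain $O(\varepsilon^{-2}|\ln\varepsilon|^{2T-2})$ for $T$ Lipschitz layers. The bounds of Deng et al. [8] for the iterated ES grow with the number of states. Hutzenthaler et al. [15] solve gradient-dependent limiting equations at polynomial cost, but rely on Brownian dynamics and a Lipschitz function of the terminal state. For optimal stopping, Chen and Goldberg [4] achieve a cost polynomial in $T$ at each fixed accuracy. We know of no corresponding characterization for the VaR or the ES.

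This article locates the horizon up to which these recursions can be computed. Propagating errors one date at a time suggests the limit $T\approx\eta^{-1}$. We show that this limit is real for the VaR at high accuracy, but that the ES remains tractable up to $T\approx\eta^{-2}$, and no further. The diffusion scaling lies exactly on the boundary, and we find the optimal cost exponent there. The lower bounds apply to every randomized adaptive algorithm that accesses the loss by evaluations, including those based on regression or importance sampling.

The main new ingredient is a block of $m$ dates that passes a hidden bit to the valuation with strength $\eta\sqrt m$, while making it almost $m$ times more expensive to read. It uses moment matching as in Lepski et al. [19] and Cai and Low [3]. To chain such blocks, we use a coupling of interactive systems due to Maurer et al. [22].

The matching algorithm assembles known ideas. It combines Picard iteration with the multilevel method of Heinrich [14] and Giles [12], as do E et al. [9]. It estimates the Rockafellar–Uryasev objective as a function, as do Krumscheid and Nobile [18]. Its bias bound is a discrete counterpart of the square-root-factorial rate of Hutzenthaler et al. [16].

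Section 2 states the results. Section 3 analyzes the ES algorithm, and Section 4 proves the ES lower bounds. Section 5 treats the VaR. The technical proofs are collected in Appendices A–C.

## 2 Multiperiod Setting and Main Results

### 2.1 Value-at-Risk and Expected Shortfall

Fix a confidence level $\alpha\in(0,1)$. For a bounded loss $X$, let $\mathrm{VaR}^u[X]=\inf\{\xi:\mathbb P(X\le\xi)\ge u\}$ and $\mathrm{VaR}=\mathrm{VaR}^\alpha$. We use the standard identities [11, 26]

$$
\begin{aligned}
\mathrm{ES}[X]&=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}^u[X]\,du
=\min_\xi\Big\{\xi+\frac{\mathbb E[(X-\xi)^+]}{1-\alpha}\Big\}\\
&=\max\Big\{\mathbb E[XW]:0\le W\le\tfrac1{1-\alpha},\ \mathbb E[W]=1\Big\},
\end{aligned}\tag{2.1}
$$

where the minimum is attained at $\mathrm{VaR}[X]$.

Let $T\ge2$, let $Z_1,\dots,Z_T$ be independent and uniform on $(0,1]$, and set $Y_t=(Z_1,\dots,Z_t)$. Any $\mathbb R^d$-valued risk factor process with a deterministic initial state can be generated from such innovations. A subscript $t$ on an operator means conditioning on $Y_t$.

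The terminal loss is a Borel function $\psi:(0,1]^T\to[0,1]$. For $\eta\in(0,1]$ and $\mathrm R\in\{\mathrm{VaR},\mathrm{ES}\}$, define

$$
V_T=\psi(Y_T),\qquad V_t=(1-\eta)\,\mathbb E_t[V_{t+1}]+\eta\,\mathrm R_t[V_{t+1}],\quad 0\le t<T.\tag{2.2}
$$

With $\eta=i/(1+i)$, this says that $V_t$ is the expected next value plus a return at rate $i$ on the capital $\mathrm R_t[V_{t+1}]-V_t$. The target is $V_0$.

An algorithm knows $\alpha,\eta,T,\varepsilon$, may randomize, and evaluates $\psi$ at adaptively chosen points. Its cost is the number of evaluations. We denote by $\mathrm{Comp}^{\mathrm R}(T,\eta,\varepsilon)$ the infimum of the worst-case expected cost, over algorithms whose root mean squared error (RMSE) is at most $\varepsilon$ for every admissible $\psi$.

For the ES, every $\psi$ is admissible. The VaR is discontinuous in the law of the loss, so we fix $A\ge1$ and call $\psi$ admissible if it satisfies the following condition.

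**Assumption 2.1** (VaR only). For all $t<T$, all values of $Y_t$ and all $u\in(0,1)$,

$$\big|\mathrm{VaR}_t^u[V_{t+1}]-\mathrm{VaR}_t^\alpha[V_{t+1}]\big|\le A|u-\alpha|.$$

This holds for some $A$ if the conditional densities are uniformly bounded below on a neighborhood of fixed width around the VaR. Unlike the assumptions of [5], it imposes no upper bound on the densities and allows atoms.

Throughout, $c,C>0$ may change from line to line. They depend only on $\alpha$ and, where these appear, on the fixed parameters $A,\lambda,\rho,r,\vartheta$.

### 2.2 Main Results

**Theorem 2.2** (Expected shortfall). *There is $\varepsilon_0>0$, depending only on $\alpha$, such that the following statements hold as $T\to\infty$.*

*(i) Fix $\varepsilon\in(0,\varepsilon_0]$ and let $\eta=\eta_T\in(0,1]$ be arbitrary. Then $\mathrm{Comp}^{\mathrm{ES}}=T^{O(1)}$ if and only if $\eta^2T=O(1)$.*

*Now let $\eta=\lambda T^{-\rho}$, with $\lambda,\rho>0$ fixed.*

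*(ii) If $\rho>\frac12$ and $\varepsilon=T^{-r}$, where $r>0$ and $2r/(2\rho-1)$ is not an integer, then*

$$\frac{\ln\mathrm{Comp}^{\mathrm{ES}}}{\ln T}\longrightarrow 2r+2(1-\rho)^+\Big\lfloor\frac{2r}{2\rho-1}\Big\rfloor.$$

*(iii) If $\rho=\frac12$, $\varepsilon\to0$ and $\ln|\ln\varepsilon|=o(\ln T)$, then*

$$\frac{\ln\mathrm{Comp}^{\mathrm{ES}}}{\ln T}\sim\frac{2|\ln\varepsilon|}{\ln|\ln\varepsilon|}.$$

*(iv) If $\rho<\frac12$ and $T^{-r}\le\varepsilon\le\varepsilon_0$ for a fixed $r>0$, then*

$$c\,T^{1-2\rho}\le\ln\mathrm{Comp}^{\mathrm{ES}}\le C\,T^{1-2\rho}\ln T.$$

**Theorem 2.3** (Value-at-risk). *Consider the class defined by Assumption 2.1. Let $\eta=\lambda T^{-\rho}$ and $\varepsilon=T^{-r}$, with $\lambda,\rho>0$ and $r>1$ fixed. As $T\to\infty$,*

$$
\frac{\ln\mathrm{Comp}^{\mathrm{VaR}}}{\ln T}\ \text{ is }\
\begin{cases}
\text{bounded above}&\text{if }\rho>1,\\
\Theta(\ln T/\ln\ln T)&\text{if }\rho=1,\\
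\Theta(T^{1-\rho})&\text{if }\rho<1.
\end{cases}
$$

For example, with $\eta=T^{-3/4}$ and $\varepsilon=T^{-9/8}$, the ES costs $T^{17/4+o(1)}$ and the VaR costs $\exp(\Theta(T^{1/4}\ln T))$.

## 3 Multilevel Picard Algorithm for the Expected Shortfall

Take $\mathrm R=\mathrm{ES}$, and let $\mathrm D=\mathrm{ES}-\mathbb E$ and $\kappa^2=\alpha/(1-\alpha)$. Every $W$ in (2.1) has variance at most $\kappa^2$. Hence

$$|\mathrm D[X]-\mathrm D[X']|\le\kappa\,\mathrm{Var}(X-X')^{1/2}.\tag{3.1}$$

Unrolling (2.2) gives $V_t=\mathbb E_t\big[\psi(Y_T)+\eta\sum_{s=t}^{T-1}\mathrm D_s[V_{s+1}]\big]$. We define the Picard iterates by $V^{-1}=0$ and

$$V^k_t=\mathbb E_t\Big[\psi(Y_T)+\eta\sum_{s=t}^{T-1}\mathrm D_s[V^{k-1}_{s+1}]\Big],\qquad k\ge0.\tag{3.2}$$

The iterate $V^k$ contains $k$ nested risk measures, whatever $T$ is. The global error consists of the bias $V_0^k-V_0$ and the error in estimating $V_0^k$.

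### 3.1 Convergence Analysis

By (3.1), only the martingale increments of an error affect the next iterate. Their orthogonality makes $\eta^2T$ the relevant parameter.

**Lemma 3.1** (Bias error). *If $32\kappa^2\eta^2T\le k+1\le T$, then*

$$|V_0-V_0^k|\le\Big(\frac{32\kappa^2\eta^2T}{k+1}\Big)^{(k+1)/2}.$$

**Lemma 3.2** (One-period error). *Let $X\in[0,1]$ be a function of one innovation $Z$, and let $L\ge1$. Suppose that, given $Z$ and $1\le\ell\le L$, one can simulate $X_\ell\in[0,1]$ with $\|X_\ell-X\|_2\le2^{-\ell}$ at cost at most $4^\ell\Gamma$. Then $\mathrm D[X]$ has an estimator with RMSE at most $C2^{-L}$ and cost at most $2L^34^L\Gamma$.*

*Proofs.* See Appendix A.

### 3.2 Complexity Analysis

**Theorem 3.3.** *Let $\varepsilon\in(0,1)$ and $0\le k<T$ satisfy $(32\kappa^2\eta^2T/(k+1))^{(k+1)/2}\le\varepsilon/2$. Then*

$$\mathrm{Comp}^{\mathrm{ES}}\le16\,\varepsilon^{-2}\Big[C(1+\eta T)^2\big(|\ln\varepsilon|+k\ln T\big)^5\Big]^k.$$

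*Proof.* Let $\Lambda=1+\eta T$ and $u^k=\Lambda^{-k}V^k$. Since $0\le\mathrm D[X]\le\sup X$ for $X\ge0$, induction gives $u^k\in[0,1]$. For $t<T$ and $\tau$ independent and uniform on $\{t,\dots,T-1\}$,

$$u^k_t=\Lambda^{-k}\,\mathbb E_t[\psi(Y_T)]+\frac{\eta(T-t)}\Lambda\,\mathbb E_t\big[\mathrm D_\tau[u^{k-1}_{\tau+1}]\big].\tag{3.3}$$

Both coefficients are at most $1$.

We claim that, for all $L\ge1$, $t$ and $Y_t$, the value $u_t^k$ has a $[0,1]$-valued estimator with RMSE at most $2^{-L}$ and cost at most $4^L\Gamma_k(L)$. Here

$$\Gamma_k(L)=\big[5\cdot4^{L_0}(L+kL_0)^5\big]^k,$$

and the integer $L_0$ depends only on $\alpha$. For $t=T$, one evaluation suffices. For $k=0$, average $4^L$ evaluations.

Let $k\ge1$ and $\Gamma=\Gamma_{k-1}(L)$. Given $(\tau,Y_\tau)$ and $\ell\le L$, Lemma 3.2 provides an estimator $\widehat D_\ell$ of $\mathrm D_\tau[u^{k-1}_{\tau+1}]$ with RMSE at most $C2^{-\ell}$ and cost at most $2L^34^\ell\Gamma$. Set $\widehat D_0=0$.

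At each level $1\le\ell\le L$, average $L4^{L-\ell}$ independent copies of $\widehat D_\ell-\widehat D_{\ell-1}$. Each copy uses a fresh $(\tau,Y_\tau)$, shared by its two terms. The sum of these averages estimates the last expectation in (3.3), with bias at most $C2^{-L}$, variance at most $C4^{-L}$ and cost at most $4L^54^L\Gamma$. Estimate the first expectation with $4^L$ further evaluations, and clip the result to $[0,1]$.

For a suitable $L_0$, the RMSE is at most $2^{L_0-L}$ and the cost is at most $5L^54^L\Gamma$. Replacing $L$ by $L+L_0$ proves the claim.

Finally, take $L=\lceil\log_2(2\Lambda^k/\varepsilon)\rceil$ and multiply the estimator by $\Lambda^k$. This estimates $V_0^k$ with RMSE at most $\varepsilon/2$, and Lemma 3.1 bounds the bias. ∎

This algorithm only uses conditional simulation, with at most $T$ innovations per evaluation of $\psi$.

## 4 Lower Bounds for the Expected Shortfall

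### 4.1 Labelled Trees

A *labelled model* is a Markov chain on a finite set of labels, which record the date. It comes with a payoff in $[0,1]$ on the terminal labels and two possible initial labels, called $+$ and $-$. Let $v_\pm$ be the corresponding values of (2.2).

Its *random tree* has depth $T$, and the root carries the initial label. Every nonterminal node has children indexed by $\mathbb N$, whose labels are drawn independently from the transition law of the parent's label.

A *tester* adaptively reads the payoffs at some leaves and then guesses the initial label. Its *advantage* is the difference between its probabilities of guessing $+$ under the two hypotheses.

The model is *stable* if all sufficiently small perturbations of its nonzero transition probabilities are admissible, and their values tend to $v_\pm$ as the perturbation vanishes. For the ES, every model is stable, by (2.1).

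**Lemma 4.1.** *Let a stable model satisfy $v_+-v_-\ge10\varepsilon$, and let $N>0$. If every tester reading at most $N$ leaves has advantage at most $\frac12$, then $\mathrm{Comp}^{\mathrm R}\ge N/8$.*

*Proof.* See Appendix B.1.

### 4.2 Opaque Channels

A *channel* takes an input bit $\sigma\in\{+,-\}$ and produces a countable family of output bits with joint law $Q_\sigma$. For an integer $M\ge1$, it is *$M$-opaque* if every tester reading at most $M$ outputs has advantage at most $1/M$ in guessing $\sigma$.

**Lemma 4.2.** *Consider countably many independent $M$-opaque channels, and an algorithm that reads a bounded number of their outputs. There is an algorithm that only reads their inputs and has the following properties, for every fixed assignment of the inputs:*

- *it simulates the first algorithm exactly in law;*
- *it makes no more reads than the simulated run;*
- *its expected number of reads is at most $2/M$ times that of the first algorithm.*

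*Proof.* See Appendix B.2.

We now construct a channel. Fix $\vartheta\in(0,1)$ and $J=\lceil8/\vartheta\rceil$. Choose a law $\mu_-$ on $\{0,\dots,J\}$ with positive weights and

$$\mu_-([0,J-2])<\alpha<\mu_-([0,J-1]).$$

For a small $\zeta>0$, set

$$\mu_+=\mu_-+\zeta\sum_{i=0}^J(-1)^{J-i}\binom Ji\delta_i.$$

These probability laws have the same moments of order less than $J$. Both have VaR equal to $J-1$, so their ES differ by $\zeta/(1-\alpha)$, by (2.1). Apply a common increasing affine map so that both have mean $0$ and variance $1$. Denote their ES by $e_+>e_-$.

A *block* lasts $m+1$ dates and starts with a bit $\sigma$. During the first $m$ dates, it draws independent increments $h_1,\dots,h_m$ with law $\mu_\sigma$. At the last date, it draws a new bit $\sigma'$ with

$$\mathbb P(\sigma'=+\mid h_1,\dots,h_m)=\Phi\Big(\frac{h_1+\dots+h_m}{\sqrt m}-\theta\Big),\qquad\theta=\eta\sqrt m\,\frac{e_++e_-}2,$$

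where $\Phi$ is the standard normal distribution function. On the random tree, a block is a channel: its outputs are the bits $\sigma'$ at all descendants $m+1$ generations below.

**Lemma 4.3.** *(i) For $m\ge C$, the block is $\lfloor m^{1-\vartheta}\rfloor$-opaque.*

*(ii) There is a number $a=a(m,\eta)$ with the following property. If the value at the end of the block is a constant plus $b\,\mathbf 1_{\sigma'=+}$, with $b\ge0$, then the value at its start is a constant plus $ab\,\mathbf 1_{\sigma=+}$. Moreover,*

$$a\ge c\,\eta\sqrt m\quad\text{if }\ \eta m\ge C\ \text{ and }\ \eta^2m\le1,\tag{4.1}$$

$$a\ge1-Ce^{-c\eta^2m}\quad\text{in all cases.}\tag{4.2}$$

*Proof.* See Appendix B.3.

The valuation responds to the ES of every increment. A tester with far fewer than $m$ reads cannot resolve a single increment, and moment matching then hides which law was used.

### 4.3 Complexity Analysis

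**Theorem 4.4.** *(i) If $\varepsilon\le c$, then $\mathrm{Comp}^{\mathrm{ES}}\ge c\varepsilon^{-2}$.*

*(ii) For each $\vartheta\in(0,1)$, there is $c>0$ with the following property. If an integer $k\ge1$ satisfies $\eta^2T\le k\le c\eta T$ and $\varepsilon\le(c\eta^2T/k)^{k/2}$, then*

$$\mathrm{Comp}^{\mathrm{ES}}\ge\varepsilon^{-2}\big[c\,\eta^2(T/k)^{2-\vartheta}\big]^k.$$

*(iii) Let $m=\lceil C\eta^{-2}\ln(2+\eta^2T)\rceil$, with $C$ large enough, and $k=\lfloor(T-1)/(m+1)\rfloor$. If $\varepsilon\le c$, then $\mathrm{Comp}^{\mathrm{ES}}\ge c\,m^{k/2}$.*

*Proof.* Suppose that $1+k(m+1)\le T$, that the block is $M$-opaque with $a>0$, and that

$$a^k\ge\frac{20\varepsilon}{1-\alpha}.\tag{4.3}$$

Set $p_0=(1-\alpha)/2$ and $p=5\varepsilon a^{-k}\le p_0/2$. From the initial label $\pm$, draw at the first date a bit that equals $+$ with probability $p_0\pm p$. Then run $k$ blocks, each starting from the bit produced before it. Freeze the last bit until date $T$, and pay $1$ if it is $+$ and $0$ otherwise.

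One step of (2.2) maps a Bernoulli variable of parameter $x$ to

$$w(x)=(1-\eta)x+\eta\min\Big(1,\frac x{1-\alpha}\Big).\tag{4.4}$$

The slope of $w$ is at least $1$ on $[0,1-\alpha]$. Lemma 4.3(ii) therefore gives $v_+-v_-\ge2pa^k=10\varepsilon$.

Consider a tester with at most $N$ reads. Apply Lemma 4.2 $k$ times, starting from the last block. This yields a tester with the same advantage that only reads first-date bits, and reads at most $(2/M)^kN$ of them in expectation.

These bits are independent, and each contributes at most $Cp^2$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the advantage is at most $\frac12$ for $N=cp^{-2}(M/2)^k$. Lemma 4.1 yields

$$\mathrm{Comp}^{\mathrm{ES}}\ge c\,\varepsilon^{-2}\,(a^2M/2)^k.\tag{4.5}$$

For (i), use no blocks, so that $k=0$.

For (ii), take $m=\lfloor T/k\rfloor-2$. If the constant $c$ in the statement is small enough, then $m\ge T/(2k)$, Lemma 4.3(i) and (4.1) apply, and (4.3) holds. Substitute into (4.5).

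For (iii), take $\vartheta=\frac14$. For large $C$, we have $M/2\ge\sqrt m$ and $k\le\eta^2T$, while (4.2) gives $a\ge1-1/(4+2\eta^2T)$. Hence $a^k\ge\frac12$, and (4.5) concludes. ∎

*Proof of Theorem 2.2.* (i) If $\eta^2T$ is bounded, Theorem 3.3 applies with a fixed $k$.

Otherwise, $\eta^2T\to\infty$ along a subsequence. In Theorem 4.4(iii), we then have $k\to\infty$, $m\ge2$ and $km\ge T/8$. Distinguishing $k\le\sqrt T$ from $k>\sqrt T$ shows that $k\ln m/\ln T\to\infty$.

(ii) Let $k=\lfloor2r/(2\rho-1)\rfloor$, so that

$$k(\rho-\tfrac12)<r<(k+1)(\rho-\tfrac12).$$

By the second inequality, Theorem 3.3 applies for large $T$ and gives the upper bound. If $k=0$ or $\rho\ge1$, Theorem 4.4(i) matches it. Otherwise, by the first inequality, Theorem 4.4(ii) applies and gives the exponent $2r+k(2-2\rho-\vartheta)$. Let $\vartheta\downarrow0$.

(iii) Let $k_\pm=\lfloor(2\pm\vartheta)|\ln\varepsilon|/\ln|\ln\varepsilon|\rfloor$. For each fixed $C>0$,

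$$\tfrac12k_\pm\ln(k_\pm/C)\sim(1\pm\vartheta/2)|\ln\varepsilon|.$$

Also, $k_\pm\to\infty$, $k_\pm=T^{o(1)}$ and $|\ln\varepsilon|=o(k_\pm\ln T)$. Theorem 4.4(ii) with $k_-$ and Theorem 3.3 with $k_+$ give

$$(1-\vartheta-o(1))\,k_-\le\frac{\ln\mathrm{Comp}^{\mathrm{ES}}}{\ln T}\le(1+o(1))\,k_+.$$

Let $\vartheta\downarrow0$.

(iv) Apply Theorem 3.3 with $k+1=\lceil128\kappa^2\eta^2T\rceil$, for which the bias is at most $2^{-(k+1)}$. In Theorem 4.4(iii), we have $k\ge c\eta^2T/\ln T$ and $\ln m\ge c\ln T$. ∎

## 5 Complexity of the Value-at-Risk

The VaR does not satisfy (3.1). Its relevant nesting depth is the number $B$ of successes in $T$ independent trials of probability $\eta$.

**Theorem 5.1.** *Consider the class defined by Assumption 2.1. Let $1\le k\le T$ and $\varepsilon\in(0,1)$.*

*(i) If $\mathbb P(B>k)\le\varepsilon/2$, then $\mathrm{Comp}^{\mathrm{VaR}}\le(Ck/\varepsilon)^{8(k+1)}$.*

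*(ii) If*

$$\pi:=\frac{320\,T\varepsilon}{\min(\alpha,1-\alpha)\,\mathbb P(B\ge k)}\le1,$$

*then $\mathrm{Comp}^{\mathrm{VaR}}\ge\pi^{-k}/16$.*

*Proof.* See Appendix C. The algorithm is a truncated sampling tree in the manner of Kearns et al. [17]. The lower bound uses the broadcast process studied by Evans et al. [10].

*Proof of Theorem 2.3.* We use

$$(\eta T/k)^k(1-\eta)^T\le\mathbb P(B\ge k)\le(e\eta T/k)^k.$$

If $\rho>1$, Theorem 5.1(i) applies with a fixed $k$.

If $\rho=1$, it applies with $k=\lceil2r\ln T/\ln\ln T\rceil$. For $k=\lfloor\frac{r-1}2\ln T/\ln\ln T\rfloor$, part (ii) applies with $\pi=T^{-(r-1)/2+o(1)}$.

If $\rho<1$, part (i) applies with $k=\lceil2e\eta T\rceil$. For $k=\lfloor\eta T/2\rfloor$, Chebyshev's inequality gives $\mathbb P(B\ge k)\to1$, so part (ii) applies with $\pi\le CT^{1-r}$. ∎

## 6 Conclusion

Over one period and under regularity assumptions, the known costs of the VaR and the ES differ only by logarithms. Over many periods, in the classes studied here, the two risk measures have different tractability thresholds: $\eta\approx T^{-1}$ for the VaR and $\eta\approx T^{-1/2}$ for the ES.

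Some cases remain open. Theorem 2.2(ii) excludes the values of $r$ at which the integer part jumps, and Theorem 2.2(iv) leaves a factor $\ln T$ in the exponent. The VaR lower bound requires $\varepsilon=O(1/T)$ and uses atoms, so it does not cover classes with uniformly bounded densities. All the lower bounds are worst-case statements, and additional regularity of $\psi$ may reduce the cost.

## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 3.1

For $j\ge-1$ and $0\le t<T$, let

$$s_j(t)^2=\mathbb E\big[\mathrm{Var}_t(V_{t+1}-V^j_{t+1})\big].$$

For $j\ge0$, set $d_u=\mathrm D_u[V_{u+1}]-\mathrm D_u[V^{j-1}_{u+1}]$. Then

$$V_t-V_t^j=\eta\,\mathbb E_t\Big[\sum_{u\ge t}d_u\Big],\qquad\|d_u\|_2\le\kappa\,s_{j-1}(u),\tag{A.1}$$

where the inequality follows from (3.1).

Fix $t$. Between dates $n\ge t$ and $n+1$, the martingale $\mathbb E_n[\eta\sum_{u>t}d_u]$ has increment $(V-V^j)_{n+1}-\mathbb E_n[(V-V^j)_{n+1}]$. For $j=-1$, the same is true of $\mathbb E_n[\psi(Y_T)+\eta\sum_{u>t}\mathrm D_u[V_{u+1}]]$. Orthogonality and Minkowski's inequality give

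$$
\begin{aligned}
\Big(\sum_{u\ge t}s_j(u)^2\Big)^{1/2}&\le\eta\kappa\sum_{u\ge t}s_{j-1}(u),\qquad j\ge0,\\
\Big(\sum_{u\ge t}s_{-1}(u)^2\Big)^{1/2}&\le\frac12+\eta\kappa\sum_{u\ge t}s_{-1}(u).
\end{aligned}\tag{A.2}
$$

Let $m=\lceil T/(k+1)\rceil\le2T/(k+1)$, and define

$$\|s\|_*=\max_t\ 2^{-(T-t)/m}\Big(\sum_{u\ge t}s(u)^2\Big)^{1/2}.$$

Applying the Cauchy–Schwarz inequality to successive groups of $m$ dates yields

$$\sum_{u\ge t}s(u)\le\sqrt m\sum_{i\ge0}2^{(T-t)/m-i}\|s\|_*=2\sqrt m\,2^{(T-t)/m}\|s\|_*.\tag{A.3}$$

Put $q=2\kappa\eta\sqrt m$, so that $(2q)^2\le32\kappa^2\eta^2T/(k+1)\le1$. By (A.2) and (A.3), we have $\|s_{-1}\|_*\le\frac12+q\|s_{-1}\|_*$ and $\|s_j\|_*\le q\|s_{j-1}\|_*$. Hence $\|s_{k-1}\|_*\le q^k$. Finally, (A.1) and (A.3) give

$$|V_0-V_0^k|\le2^{T/m}q^{k+1}\le(2q)^{k+1}.\qquad∎$$

### A.2 Proof of Lemma 3.2

Let $\varphi(x)=x^+/(1-\alpha)-x$, so that $\mathrm D[X]=\min_{\xi\in[0,1]}\mathbb E[\varphi(X-\xi)]$. Set $X_0=0$ and $N_\ell=L^24^{L-\ell}$.

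At level $\ell$, simulate $N_\ell$ independent pairs $(X_\ell,X_{\ell-1})$, with a common $Z$ within each pair. Return the minimum over $[0,1]$ of the piecewise affine function

$$\widehat F(\xi)=\varphi(-\xi)+\sum_{\ell=1}^L\frac1{N_\ell}\sum_{n=1}^{N_\ell}\Big[\varphi\big(X^{(\ell,n)}_\ell-\xi\big)-\varphi\big(X^{(\ell,n)}_{\ell-1}-\xi\big)\Big].$$

The cost is at most $2L^34^L\Gamma$. Also, $\mathbb E[\widehat F(\xi)]=\mathbb E[\varphi(X_L-\xi)]$ is uniformly within $C2^{-L}$ of $\mathbb E[\varphi(X-\xi)]$.

For independent copies $(W_n,U_n)$ of a real pair $(W,U)$, we have

$$\Big\|\sup_\xi\Big|\frac1N\sum_{n=1}^NW_n\mathbf 1_{U_n>\xi}-\mathbb E[W\mathbf 1_{U>\xi}]\Big|\Big\|_2\le\frac{4\|W\|_2}{\sqrt N}.\tag{A.4}$$

Indeed, symmetrize with independent signs, condition on the pairs, sort the $U_n$, and apply Doob's $L^2$ inequality. Now write

$$\varphi(x-\xi)-\varphi(x'-\xi)=(x-x')\int_0^1\Big(\frac{\mathbf 1_{x'+u(x-x')>\xi}}{1-\alpha}-1\Big)du.$$

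Since $\|X_\ell-X_{\ell-1}\|_2\le3\cdot2^{-\ell}$, (A.4) and Minkowski's inequality give

$$\Big\|\sup_\xi\big|\widehat F(\xi)-\mathbb E[\widehat F(\xi)]\big|\Big\|_2\le C\sum_{\ell=1}^L\frac{2^{-\ell}}{\sqrt{N_\ell}}=C2^{-L}.$$

Taking the minimum is $1$-Lipschitz for the uniform norm, which concludes. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 4.1

For large $n$, round each transition law to one with weights in $n^{-1}\mathbb Z$, changing each weight by at most $1/n$ and preserving zeros. On the $n$-ary tree, give the children of each node a uniformly random arrangement of labels with exactly these frequencies. Let $\psi(z)$ be the payoff at the leaf $(\lceil nz_1\rceil,\dots,\lceil nz_T\rceil)$.

For every arrangement, $V_t$ is the value of the rounded model at the current label. By stability, for large $n$, the function $\psi$ is admissible and $|V_0-v_\pm|\le\varepsilon$.

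Suppose that an algorithm has RMSE at most $\varepsilon$ and worst-case expected cost at most $N/8$. Abort it, with an arbitrary guess, if it asks for more than $N$ evaluations. Otherwise, guess according to which of $v_\pm$ is nearer to its output. By Markov's inequality, the guess is wrong with probability at most $\frac18+\frac1{16}$ under each hypothesis. The advantage is thus at least $\frac58$.

Reading at most $N$ leaves involves at most $NT$ labels. Revealed one at a time, each has a conditional law within $O(1/n)$ of the original transition law, for fixed $N$, $T$ and model. On the random tree, the same tester therefore has advantage at least $\frac58-O(1/n)$. For large $n$, this is a contradiction. ∎

### B.2 Proof of Lemma 4.2

For a finite assignment $\omega$ of output bits, let $q_\pm(\omega)$ be its $Q_\pm$-probability, and let $q=\min(q_+,q_-)$. When a new output is requested, write $\omega o$ for the extension of $\omega$ by the answer $o$. Note that $\sum_oq(\omega o)\le q(\omega)$.

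Each channel is simulated with its own independent randomness and starts *closed*. Repeated requests receive the stored answer. A new request, after answers $\omega$, is treated as follows.

- A closed channel answers $o$ and stays closed with probability $q(\omega o)/q(\omega)$. With the remaining probability, it reads its input $\sigma$ and becomes *open* forever.
- An open channel, including one that has just opened, answers $o$ with probability proportional to $q_\sigma(\omega o)-q(\omega o)$.

Along any sequence of requests, the channel answers $\omega$ and is closed with probability $q(\omega)$. It answers $\omega$ and is open with probability $q_\sigma(\omega)-q(\omega)$. This follows by induction, because the mass that uses the second rule is

$$q_\sigma(\omega)-\sum_oq(\omega o)=\sum_o\big(q_\sigma(\omega o)-q(\omega o)\big).$$

The total probability of $\omega$ is therefore $q_\sigma(\omega)$. Given the algorithm's randomness, the probability of a full transcript is the product of these factors over the channels. The simulation is thus exact. Each request causes at most one input read.

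Fix a channel, and let $R$ be the number of requests it receives. Condition on all randomness except its own. Its requests then follow a deterministic adaptive strategy, and the event $\{R\ge1\}$ is determined.

The probability that it stays closed through its first $\min(R,M)$ requests is $\sum_\omega q(\omega)$, summed over the terminal transcripts of the truncated strategy. This sum is one minus the total variation distance between the two transcript laws. By opacity, it is at least $1-1/M$. Hence

$$\mathbb P(\text{the channel opens})\le\frac{\mathbb P(R\ge1)}M+\mathbb P(R>M)\le\frac{2\,\mathbb E[R]}M.$$

Summing over the channels concludes. ∎

### B.3 Proof of Lemma 4.3

(i) Let $M=\lfloor m^{1-\vartheta}\rfloor$. The output at a leaf $v$ of the block can be written as $\mathrm{sign}(x_v-\theta+G_v)$. Here $x_v$ is the sum of the increments on its path divided by $\sqrt m$, and the $G_v$ are independent standard normal variables.

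A tester with $M$ reads touches at most $mM$ increments. Number them in order of first use, and change their laws from $\mu_-$ to $\mu_+$ one at a time. Two consecutive experiments differ only in the law of one increment $h$.

In both experiments, the transcript can be generated by the same rule from independent randomness and the $M$ variables $h/\sqrt m+G_1,\dots,h/\sqrt m+G_M$. The rule uses the next variable whenever a new leaf below that increment is read.

The normalized sum of these variables is sufficient for $h$. It has the law of $h\sqrt{M/m}+G$, with $G$ standard normal. Taylor's formula gives

$$\Big\|\Phi'(\cdot-x)-\sum_{i<J}\frac{(-x)^i}{i!}\Phi^{(i+1)}\Big\|_{L^1}\le C|x|^J.$$

By moment matching, consecutive experiments are thus within $C(M/m)^{J/2}\le Cm^{-4}$ in total variation. The advantage is at most $CmM\cdot m^{-4}$, which is at most $1/M$ for large $m$.

(ii) By translation invariance and positive homogeneity, it suffices to value $\mathbf 1_{\sigma'=+}$. Before the last step of the block, this value is $w(\Phi(x-\theta))$, where $x$ is the normalized sum and $w$ is given by (4.4). It is nondecreasing in $x$.

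Let $\tilde h$ be the quantile function of $\mu_\sigma$ evaluated at a variable with density $1-\eta+\eta\mathbf 1_{u>\alpha}/(1-\alpha)$ on $(0,1)$. For $h\sim\mu_\sigma$ and every nondecreasing $f$, (2.1) gives

$$(1-\eta)\,\mathbb E[f(h)]+\eta\,\mathrm{ES}[f(h)]=\mathbb E[f(\tilde h)].$$

The variable $\tilde h$ is bounded, with mean $\eta e_\sigma$ and variance $1+O(\eta)$.

Set $z=\eta\sqrt m$ and $d=(e_+-e_-)/2$. Monotonicity is preserved at each backward step, so the value at the start of the block is

$$p_\pm=\mathbb E\big[w(\Phi(S_\pm\pm dz))\big],$$

where $S_\sigma$ is the sum of $m$ independent centered copies of $\tilde h$, divided by $\sqrt m$. Define $a=p_+-p_-$.

We have $|w(x)-x|\le\eta$, and $\Phi$ has bounded derivatives. Replacing the summands one by one with standard normal variables, by a third-order Taylor expansion, gives

$$p_\pm=\Phi(\pm dz/\sqrt2)+O(\eta+m^{-1/2}).$$

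If $z\le1$, the remainder is $O(m^{-1/2})=O(z/(\eta m))$, while the difference of the main terms is at least $cz$. This proves (4.1).

Finally, $x\le w(x)\le x/(1-\alpha)$. By Hoeffding's lemma, $S_\pm+G$ is sub-Gaussian with a constant independent of $m$ and $\eta$. Therefore $p_+\ge1-e^{-cz^2}$ and $p_-\le e^{-cz^2}/(1-\alpha)$, which proves (4.2). ∎

## Appendix C. Proof of Theorem 5.1

**(i)** Starting from date $t$, let $\tau$ be the first date in $\{t,\dots,T-1\}$ at which an independent trial of probability $\eta$ succeeds. Set $\tau=T$ if there is none. Unrolling (2.2) gives

$$V_t=\mathbb E_t\big[\mathbf 1_{\tau<T}\,\mathrm{VaR}_\tau[V_{\tau+1}]+\mathbf 1_{\tau=T}\,\psi(Y_T)\big].\tag{C.1}$$

The estimator of depth $-1$ returns $0$. The estimator of depth $j\ge0$ averages $N$ independent draws of the integrand in (C.1). It replaces each VaR by the empirical $\alpha$-quantile of $N$ estimates of depth $j-1$ at independent successors.

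Let $p_j(t)$ be the probability of more than $j$ successes in $T-t$ trials, with $p_{-1}=1$. Then $p_j(t)=\mathbb E[\mathbf 1_{\tau<T}\,p_{j-1}(\tau+1)]$. Set $\delta=\varepsilon/(12(k+1))$, and consider the event that the following hold in every call:

- each empirical quantile of the *exact* successor values is within $\delta$ of the corresponding VaR;
- the average of the exact integrands is within $\delta$ of $V_t$;
- the average of $\mathbf 1_{\tau<T}\,p_{j-1}(\tau+1)$ is within $\delta$ of $p_j(t)$.

Empirical quantiles are $1$-Lipschitz for the uniform norm. On this event, induction therefore bounds the error at depth $j$ by $p_j(t)+3(j+1)\delta$. For $j=k$ and $t=0$, this is at most $3\varepsilon/4$.

There are at most $6N^{2k+1}$ conditions. By Assumption 2.1 and Hoeffding's inequality, each fails with probability at most $2e^{-2N\delta^2/A^2}$. With $N=\lceil Ck/\varepsilon\rceil^4$, the total failure probability is at most $\varepsilon^2/4$. The error never exceeds $1$, so the RMSE is at most $\varepsilon$. The cost is at most $2N^{2k+1}\le N^{2k+2}$.

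**(ii)** Set $\delta=\min(\alpha,1-\alpha)/T$ and $b=\delta\pi/32$. The labels are triples $(x,j,\sigma)$, together with the date, and the initial labels are $(0,0,\pm1)$. There are three moves:

- with probability $\alpha-\delta/2$, $x$ decreases by one;
- with probability $1-\alpha-\delta/2$, $x$ increases by one;
- with probability $\delta$, a *jump* increases $j$ by one, and $\sigma$ is copied with probability $\pi$ and redrawn uniformly otherwise.

The payoff is $\frac12+b(3x+\sigma\mathbf 1_{j\ge k})\in[0,1]$.

We show by backward induction that $V_t=c_t+b(3x+\sigma\gamma_t(j))$, with $c_t$ constant and $\gamma_t(j)\in[0,1]$. If this holds at date $t+1$, the values after a jump lie strictly between those after the other two moves. They occupy the quantile levels within $\delta/2$ of $\alpha$.

The label $(x,j+1,\sigma)$ has mass $\delta(1+\pi)/2$. It therefore occupies all levels at distance less than $\delta\pi/2$ from $\alpha$, and it determines the VaR. This proves the induction step, with

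$$\gamma_t(j)=(1-\eta)\big[(1-\delta)\gamma_{t+1}(j)+\delta\pi\gamma_{t+1}(j+1)\big]+\eta\,\gamma_{t+1}(j+1).$$

The right-hand side is at least $(1-\delta)[(1-\eta)\gamma_{t+1}(j)+\eta\gamma_{t+1}(j+1)]$. Hence

$$v_+-v_-=2b\gamma_0(0)\ge2b(1-\delta)^T\,\mathbb P(B\ge k)\ge b\,\mathbb P(B\ge k)=10\varepsilon.$$

The same induction applies to small perturbations of the probabilities. The values converge, and the label $(x,j+1,\sigma)$ still occupies the levels within $\delta\pi/3$ of $\alpha$. The conditional range of $V_{t+1}$ is at most $9b<\delta\pi/3$. Assumption 2.1 thus holds with $A=1$, and the model is stable.

On the random tree, reveal all the components $(x,j)$, which are independent of the initial bit. Generate the other bits only when needed. To read a leaf with $j\ge k$, move toward the root and toss the copying coin at each jump. Stop at a redraw, at a node whose bit is already known, or at the root. Record all the bits on the traversed path.

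A read consults the initial bit for the first time only if at least $k$ fresh coins all result in a copy. Conditionally on the past, this has probability at most $\pi^k$. A tester with at most $N$ reads therefore has advantage at most $N\pi^k$. Lemma 4.1 with $N=\pi^{-k}/2$ concludes. ∎

## References

[1] O. Bardou, N. Frikha, G. Pagès. Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. *Monte Carlo Methods Appl.* 15 (2009).

[2] D. Barrera, S. Crépey, B. Diallo, G. Fort, E. Gobet, U. Stazhynski. Stochastic approximation schemes for economic capital and risk margin computations. *ESAIM Proc. Surveys* 65 (2019).

[3] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39 (2011).

[4] Y. Chen, D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

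[5] S. Crépey, N. Frikha, A. Louzi. A multilevel stochastic approximation algorithm for value-at-risk and expected shortfall estimation. *Finance Stoch.* (2025). arXiv:2304.01207.

[6] S. Crépey, N. Frikha, A. Louzi, G. Pagès. Asymptotic error analysis of multilevel stochastic approximations for the value-at-risk and expected shortfall. arXiv:2311.15333.

[7] S. Crépey, N. Frikha, A. Louzi, J. Spence. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531.

[8] Z. Deng, S. Khan, S. Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. arXiv:2503.08934.

[9] W. E, M. Hutzenthaler, A. Jentzen, T. Kruse. On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. *J. Sci. Comput.* 79 (2019).

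[10] W. Evans, C. Kenyon, Y. Peres, L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10 (2000).

[11] H. Föllmer, A. Schied. *Stochastic Finance: An Introduction in Discrete Time*, 4th ed. De Gruyter, 2016.

[12] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56 (2008).

[13] M. B. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* 7 (2019).

[14] S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*. Springer, 2001.

[15] M. Hutzenthaler, A. Jentzen, T. Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. *Found. Comput. Math.* 22 (2022).

[16] M. Hutzenthaler, T. Kruse, T. A. Nguyen. On the speed of convergence of Picard iterations of backward stochastic differential equations. *Probab. Uncertain. Quant. Risk* 7 (2022).

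[17] M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49 (2002).

[18] S. Krumscheid, F. Nobile. Multilevel Monte Carlo approximation of functions. *SIAM/ASA J. Uncertain. Quantif.* 6 (2018).

[19] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).

[20] G. Liang, S. Lin, Z.-J. M. Shen, K. Zhang. Efficient nested simulation for estimating the conditional value-at-risk of a conditional expectation. arXiv:2612.06986.

[21] A. Louzi (joint work with S. Crépey, N. Frikha, G. Pagès, J. Spence). Multilevel stochastic approximation of the value-at-risk and expected shortfall. ICCF, Amsterdam, 2024.

[22] U. Maurer, K. Pietrzak, R. Renner. Indistinguishability amplification. In *CRYPTO 2007*. Springer, 2007.

[23] C. Möhr. Market-consistent valuation of insurance liabilities by cost of capital. *ASTIN Bull.* 41 (2011).

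[24] S. P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

[25] A. Pelsser, A. Salahnejhad Ghalehjooghi. Time-consistent actuarial valuations. *Insurance Math. Econom.* 66 (2016).

[26] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2 (2000).

[27] B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.

[28] M. Stadje. Extending dynamic convex risk measures from discrete time to continuous time: a convergence approach. *Insurance Math. Econom.* 47 (2010).

[29] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*, 2023.
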